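# EXTENSION OF QUASICONVEX FUNCTIONS FROM UNIFORMLY CONVEX SETS IN RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a Hadamard manifold, or a sufficiently small ball in an arbitrary smooth Riemannian manifold, with $\dim M\ge2$. We prove that every continuous quasiconvex function on every compact uniformly convex body in $M$ has a continuous quasiconvex extension to $M$ if and only if $M$ is a surface or has constant curvature.

In all other cases there is a sharp threshold at modulus of convexity of power type 4. From a compact body of power type $2\le p<4$ every continuous quasiconvex function extends, and a Lipschitz one has a quasiconvex extension which is Hölder with exponent $\min\{1/p,\,(4-p)/(6-p)\}$. If $\dim M\ge3$ and the curvature is not constant, this exponent is optimal for the class of such bodies. In that case, moreover, some Lipschitz quasiconvex function on a body of power type 4 has no upper semicontinuous quasiconvex extension to any open convex neighborhood.

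*2020 Mathematics Subject Classification.* Primary 26B25, 52A55; Secondary 53C24, 35J70.

*Key words and phrases.* Quasiconvex function, extension, uniformly convex set, Hadamard manifold, constant curvature.

## 1. Introduction

A function on a geodesically convex set is *quasiconvex* if its sub-level sets are geodesically convex. Such functions are the objective functions of quasiconvex optimization, both in linear spaces and on curved spaces such as the manifold of positive definite matrices.

In normed spaces, their extendability was studied by De Bernardi and Veselý. They proved in [4, Theorems 5.5 and 5.7] that a uniformly continuous quasiconvex function on a uniformly convex set has an extension of the same kind to the whole space. If the modulus of convexity has power type $p$, Lipschitz functions have $(1/p)$-Hölder extensions. Conversely, a segment in the boundary is an obstruction to continuous extension [5, 6]. For a compact body in $\mathbb R^n$ it is therefore the only obstruction.

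The extension in [4] is built from supporting half-spaces, which in a curved space are usually not convex. We determine whether this is a limitation of the method or of the theorem. Let $M$ be a Hadamard manifold, or a sufficiently small ball in any smooth Riemannian manifold. All convex bodies below are compact.

After the preliminaries, Section 3 reduces the problem to enlarging a body while keeping one boundary point outside the enlargement. As in [4], we work with monotone families of convex sets. This settles surfaces and spaces of constant curvature, where the Euclidean results persist.

The main result of Section 4, Theorem 4.3, has no assumption on the curvature of $M$. If a body has power type $2\le p<4$, then all continuous quasiconvex functions on it extend, and the Lipschitz ones have $(1/q)$-Hölder extensions, where

$$q=q(p):=\begin{cases}p,&2\le p\le3,\\[2pt] \dfrac{6-p}{4-p},&3\le p<4.\end{cases}\tag{1}$$

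No smoothness of the body is assumed. The proof mollifies the boundary after a Legendre transform. It combines an idea from the Lasry–Lions regularization [11] with a quadratic commutator estimate of the kind used by Constantin, E and Titi [3].

Section 5 shows that this is sharp on *every* such $M$ of dimension at least three whose curvature is not constant (Theorem 5.3). The exponent $1/q$ cannot be improved, and for $p=4$ continuous extension can fail altogether. Thus the extension theorem of De Bernardi and Veselý characterizes surfaces and spaces of constant curvature (Corollary 5.4). The new obstruction is a convex hypersurface which has a vanishing principal curvature everywhere but contains no segment.

The curvature component responsible for this appears in the key lemma of Lytchak and Petrunin [13], who showed that smooth convex bodies in generic manifolds of dimension at least three are strictly convex; see also Qiu [14]. Our hypersurface solves a degenerate Monge–Ampère equation. Local solvability of such equations was studied by Lin [12], Hong and Zuily [8] and Khuri [10]; we give a direct proof of the version we need. A different characterization of constant curvature by convexity, through star-kernels, is given in [15].

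## 2. Preliminaries

**2.1. Notation.** Throughout, $M$ has dimension $n=m+1\ge2$. It is either a Hadamard manifold, or an open geodesic ball in a smooth Riemannian manifold which is so small that the following hold.

- (M1) Any two points are joined by a unique geodesic segment $[x,y]$ in $M$. It is minimizing, and the charts $\exp_x^{-1}$ depend smoothly on $x$.
- (M2) Each function $d(\cdot,o)^2$ has positive definite Hessian, and each compact set has a compact convex neighborhood.
- (M3) Some continuous convex function $\Psi\colon M\times M\to[0,\infty)$ vanishes exactly on the diagonal.

Hadamard manifolds have these properties with $\Psi=d$. For (M3) on small balls see [7, (4.59)] or [9].

We write $U(x;r)$ for an open ball and $[f<\alpha]$ for a strict sub-level set. The smallest convex set containing $S$ is $\operatorname{conv}S$. A *body* is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants which may change from line to line.

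For a unit covector $\nu$ at $z$, put $\ell_\nu(y):=\nu(\exp_z^{-1}y)$. This function is linear along geodesics issuing from $z$. We say that $\nu$ *supports* a convex set $D$ at $z\in\partial D$ if $\ell_\nu\le0$ on $D$.

We use the following standard facts on a convex set $D$ with nonempty interior (see [2, Section 1]). It has a supporting covector at each boundary point. If $x\in\operatorname{int}D$ and $y\in\overline D$, then $[x,y)\subset\operatorname{int}D$. The sets $\overline D$ and $\operatorname{int}D=\operatorname{int}\overline D$ are convex. In particular, convex hulls of open sets are open.

By (M3), every body $A$ has arbitrarily small open convex neighborhoods, namely the sets $\{x:\min_{y\in A}\Psi(x,y)<\varepsilon\}$.

Following [4], an *invertible modulus of continuity* of $f$ is an increasing homeomorphism $\omega$ of $[0,\infty)$ with $|f(x)-f(y)|\le\omega(d(x,y))$. Every continuous function on a body has a concave one.

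**2.2. Uniformly convex bodies.** For a body $A$, let $t_A:=d(\cdot,M\setminus A)$ and

$$\delta_A(\varepsilon):=\inf\{t_A(\operatorname{mid}(x,y)):x,y\in A,\ d(x,y)\ge\varepsilon\},\qquad0\le\varepsilon\le\operatorname{diam}A.$$

This is the modulus denoted by $\widetilde\delta_A$ in [4]. The body is *uniformly convex* if $\delta_A(\varepsilon)>0$ for $\varepsilon>0$. By compactness, this means that $\partial A$ contains no segment. It has *power type* $p$ if $\delta_A(\varepsilon)\ge c\varepsilon^p$.

**Lemma 2.1.** *Let $A$ be a body.*

*(a) There is $c>0$ such that $\ell_\nu(y)\le-c\,\delta_A(d(y,z))$ whenever $y\in A$ and the unit covector $\nu$ supports $A$ at $z$.*

*(b) Suppose that, for some $c>0$, each $z\in\partial A$ has a unit covector $\nu$ with $\ell_\nu\le-c\,d(\cdot,z)^p$ on $A$. Then $A$ has power type $p$.*

*Proof.* (a) By compactness, $|d\ell_\nu|\ge c$ on $A$, uniformly in $\nu$. Since $\ell_\nu\le0$ on $A$, following its gradient gives $\ell_\nu\le-ct_A$ on $A$. Apply this at the midpoint of $[z,y]$.

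(b) Let $x,y\in A$, let $x_0$ be their midpoint, and let $z\in\partial A$ be nearest to $x_0$. The vector $\exp_z^{-1}x+\exp_z^{-1}y$ is smooth in $z$ and vanishes for $z=x_0$. Hence

$$Ct_A(x_0)\ge-\ell_\nu(x)-\ell_\nu(y)\ge c\,(d(x,y)/2)^p.\qquad\square$$

**2.3. Distance from the boundary.** The next lemma replaces the concavity of $t_D$ in linear spaces. Estimates of this type are classical [1, 2].

**Lemma 2.2.** *For each body $K$ there are $\kappa,c>0$ such that the following holds for every body $D\subset K$.*

*(a) If $\chi$ is smooth and $\nabla^2\chi(e,e)>\kappa\chi$ for all unit vectors $e$ at points of $D$, then $\{x\in D:t_D(x)\ge\chi(x)\}$ is convex.*

*(b) If $t_D\ge r>0$ on a set $S$, then $t_D\ge cr$ on $\operatorname{conv}S$.*

*Proof.* (a) Write $t=t_D$. Let $\gamma$ be a unit speed geodesic in $D$ defined near $0$, and put $x_0=\gamma(0)$. For small $s>0$, write $t(\gamma(\pm s))=a\pm sb$, where $|b|\le1$. We claim that

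$$a\le t(x_0)+\tfrac\kappa2t(x_0)s^2+o(s^2).\tag{2}$$

If $t(x_0)=0$, then $t$ vanishes along $\gamma$. Otherwise, let $z=\exp_{x_0}(t(x_0)e)$ be a nearest boundary point. A ball about $x_0$ touches $\partial D$ from inside at $z$. So the supporting unit covector at $z$ satisfies $\ell_\nu(\exp_{x_0}(ae))=a-t(x_0)$.

Extend $e$ to a parallel field along $\gamma$, and consider

$$\sigma(\tau)=\exp_{\gamma(\tau)}\big((a+\tau b)e(\tau)\big),\qquad|\tau|\le s.$$

The endpoints of $\sigma$ lie in $D$. Its covariant acceleration depends smoothly on the data and vanishes when $a=\tau=0$. It is therefore at most $C(a+s)$, with $C$ depending only on $K$. Thus $\sigma(0)$ is within $C(a+s)s^2$ of the midpoint of $\sigma(\pm s)$, where $\ell_\nu\le0$. This proves (2).

If (a) fails, then $t-\chi$ has a negative minimum on some segment, attained at an interior point $x_0$. There (2) gives $\kappa t\ge\nabla^2\chi(\gamma',\gamma')>\kappa\chi$, a contradiction.

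(b) Let $h=d(\cdot,o)^2$ for a fixed $o$. Apply (a) to $\chi=re^{\Lambda h}/\max_Ke^{\Lambda h}$ with $\Lambda$ large. $\square$

**2.4. Graphs in normal coordinates.** Given an orthonormal frame at $z$ and $R>0$, we assign the *$R$-coordinates* $(x,\xi)\in\mathbb R^m\times\mathbb R$ to the point $\exp_z(R(x,\xi))$. Let $\Gamma$ denote the Christoffel symbols in the usual normal coordinates. In $R$-coordinates, geodesics satisfy

$$\gamma''=-R^2\Gamma_R(\gamma)(\gamma',\gamma'),\qquad\Gamma_R:=R^{-1}\Gamma(R\,\cdot).$$

Since $\Gamma(0)=0$, the function $\Gamma_R$ and each of its derivatives are bounded on bounded sets. The bounds are uniform for small $R$ and for $z$ in a compact set.

For $\pi\in\mathbb R^m$, define a symmetric matrix $G$ by

$$G(x,\xi,\pi)(e,e):=\langle(-\pi,1),\Gamma_R(x,\xi)(\hat e,\hat e)\rangle,\qquad\hat e=(e,\pi\cdot e).$$

For a $C^2$ function $u$, put

$$W[u]:=D^2u+R^2G(x,u,Du).$$

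Let $\gamma=(x,\xi)$ be a geodesic and $\rho:=u(x)-\xi$. Substituting $\xi=u-\rho$ and $\xi'=Du\cdot x'-\rho'$ in the geodesic equation gives

$$\rho''=W[u](x',x')+R^2(a\rho+b\rho').\tag{3}$$

Here $a,b$ are continuous functions, bounded in terms of bounds for $u,Du,\gamma,\gamma'$.

## 3. Extension from enlargeable bodies

**Definition 3.1.** Let $\eta$ be a convex increasing homeomorphism of $[0,\infty)$. A body $A$ is *$\eta$-enlargeable* if

$$z\notin\operatorname{conv}\bigcup_{y\in A}U\big(y;\eta(d(y,z))\big)\qquad\text{for every }z\in\partial A.$$

**Proposition 3.2.** *Let $A$ be $\eta$-enlargeable, and let $f\colon A\to\mathbb R$ be quasiconvex with a concave invertible modulus of continuity $\omega$. Then $f$ has a quasiconvex extension $F\colon M\to f(A)$ with modulus of continuity $\omega(\eta^{-1}(Ct))$, where $C$ does not depend on $f$ or $\omega$.*

*Proof.* Fix a compact convex neighborhood $K$ of $A$. After replacing $\eta$ by a small multiple, we may assume that $\eta(t)\le t$ for $t\le\operatorname{diam}A$, and that $U(y;\eta(\operatorname{diam}A))\subset K$ for $y\in A$. The function $r:=\eta\circ\omega^{-1}$ is convex and vanishes at $0$, so it is superadditive. For $\alpha\le\max f$, define the open convex set

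$$D_\alpha:=\operatorname{conv}\bigcup_{y\in[f<\alpha]}U\big(y;r(\alpha-f(y))\big)\subset K.$$

For $\alpha>\max f$, put $D_\alpha:=M$.

We claim that $D_\alpha\cap A=[f<\alpha]$. Let $\alpha\le\max f$. If $z\in\partial A$ and $f(z)\ge\alpha$, then $r(\alpha-f(y))\le\eta(d(y,z))$ for $y\in[f<\alpha]$, and so $z\notin D_\alpha$. Now consider

$$E:=(D_\alpha\setminus A)\cup[f<\alpha]\subset D_\alpha.$$

A segment with endpoints in $E$ lies in $D_\alpha$. If it meets $A$, each endpoint of the intersection lies in $E\cap A$ or in $D_\alpha\cap\partial A$, hence in $[f<\alpha]$. Thus $E$ is convex. Since $\eta(t)\le t$, the set $E$ also contains the balls generating $D_\alpha$. Therefore $E=D_\alpha$, and the claim follows.

Let $\min f<\alpha<\beta\le\max f$. By superadditivity, the balls generating $D_\alpha$ are at distance at least $r(\beta-\alpha)$ from $M\setminus D_\beta$. Lemma 2.2(b), applied to $\overline{D_\beta}$, gives

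$$d(D_\alpha,M\setminus D_\beta)\ge c\,r(\beta-\alpha).$$

Hence $F(x):=\inf\{\alpha:x\in D_\alpha\}$ is a quasiconvex extension of $f$ with values in $f(A)$, and $c\,r(|F(x)-F(y)|)\le d(x,y)$ for all $x,y$. $\square$

**Proposition 3.3.** *Suppose that $n=2$ or that $M$ has constant curvature. Then every uniformly convex body is $\eta$-enlargeable for some $\eta$. For a body of power type $p$ one can take $\eta(t)=ct^p$.*

*Proof.* Let $\nu$ support $A$ at $z$. In both cases the hypersurface $[\ell_\nu=0]$ contains every geodesic that is tangent to it or meets it twice. So $[\ell_\nu<0]$ is convex, and it does not contain $z$. By Lemma 2.1(a), it contains the balls $U(y;c\,\delta_A(d(y,z)))$, $y\in A$. Take for $\eta$ a small multiple of $\int_0^t\delta_A(\min\{s,\operatorname{diam}A\})\,ds$, or of $t^p$, respectively. $\square$

## 4. Extension from bodies of power type less than four

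**Convention.** *In this section $A$ is a body of power type $p\in[2,4)$, and $q$ is given by (1). Constants do not depend on the boundary point $z$ or on the scale $R$.*

**4.1. Smoothing the boundary.** Fix $o\in\operatorname{int}A$. At $z\in\partial A$ use a frame whose last vector points to $o$. The segments joining points of $A$ to a ball about $o$ give a uniform interior cone condition. Hence there is $L\ge1$ with the following property. For all small $R$, in the cylinder $|x|\le4$, $|\xi|\le5L$ of the $R$-coordinates, $A$ is the epigraph of an $L$-Lipschitz function $u$ with $u(0)=0$.

The next lemma approximates $u$ with an error that is arbitrarily small compared with the convexity of the approximation.

**Lemma 4.1.** *For every $\varepsilon>0$ there are $\lambda_0,R_0>0$ such that, for $R\le R_0$ and $\lambda:=\lambda_0R^{q-1}$, there is a smooth function $v$ on $\{|x|\le2\}$ with*

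$$|v-u|\le\varepsilon\lambda,\qquad|Dv|\le L+1,\qquad W[v]\ge\lambda I.$$

*Proof.* We use the following consequence of Taylor's formula. If a bounded random vector $Z$ takes values in a convex set on which $Q$ has bounded second derivatives, then

$$\mathbb E\,Q(Z)=Q(\mathbb EZ)+O(\operatorname{Var}Z).\tag{4}$$

*Step 1: a Legendre transform.* For $|x|<4$, a supporting covector at $(x,u(x))$ is a positive multiple of some $(\pi,-1)$ with $|\pi|\le L$. The geodesic equation gives

$$u(\bar x)\ge u(x)+\pi\cdot(\bar x-x)-CR^2|\bar x-x|^2.$$

Put

$$\mu:=\Lambda R^{\min\{p,3\}-1},\qquad\vartheta:=R^{\max\{p-3,0\}}.$$

Fix $\Lambda$ so large that $u/\mu+|x|^2/4$ is convex on $\{|x|\le4\}$, and that $\|R^2G/\mu\|\le1/2$ for $|x|\le4$, $|\xi|\le5L$, $|\pi|\le L+1$. Take $R$ so small that $\mu\le1$. On the last set, the matrix

$$H:=(I-R^2G/\mu)^{-1}$$

satisfies $\frac23I\le H\le2I$ and has bounded first and second derivatives.

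Let

$$w(y):=\max_{|x|\le4}\big(x\cdot y-u(x)/\mu-|x|^2/2\big),\qquad y\in\mathbb R^m.$$

This function is convex, the maximizer is $X(y)=Dw(y)$, and $X$ is $2$-Lipschitz. Suppose that $|X(y)|<4$, and put $\pi(y):=\mu(y-X(y))$. Then

$$u(\bar x)\ge u(X)+\pi\cdot(\bar x-X)-\tfrac\mu2|\bar x-X|^2.$$

Differentiating along segments in $A$, we see that $(\pi,-1)$ supports $A$ at $P:=(X,u(X))$. On the open set $\{|X|<4\}$ we thus have the map

$$J:=(X,u(X),\pi)=\big(X,\ \mu(y\cdot X-w-|X|^2/2),\ \mu(y-X)\big).\tag{5}$$

It is Lipschitz with a uniform constant, and $d(u\circ X)=\pi\cdot dX$ wherever $X$ is differentiable. At such points define the symmetric matrix

$$S:=H(J)-D^2w.$$

*Step 2: a lower bound for $S$ along segments.* Consider a segment $y_0+\tau e$, $0\le\tau\le r\le1$, in $\{|X|<4\}$, with $|e|=1$. Regard $X,P,\pi$ as functions of $\tau$. Let $\gamma\colon[0,r]\to A$ be the geodesic from $P(0)$ to $P(r)$, and put

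$$\Delta:=\frac1r\Big[\langle(\pi,-1),\gamma'\rangle\Big]_{\tau=0}^{\tau=r}.$$

Lemma 2.1(a), applied at both endpoints, gives

$$\Delta\ge c\mu\vartheta\,r^{-2}|P(r)-P(0)|^p\ge0.\tag{6}$$

By the geodesic equation, $\Delta/\mu$ is the mean over $[0,r]$ of $Q(\pi'/\mu,\pi,\gamma,\gamma')$, where

$$Q(\alpha,\pi,\mathbf x,\mathbf v):=\langle(\alpha,0),\mathbf v\rangle+\frac{R^2}{\mu}\langle(-\pi,1),\Gamma_R(\mathbf x)(\mathbf v,\mathbf v)\rangle.$$

Where $X$ is differentiable, we have $X'=He-Se$ and $\pi'/\mu=e-X'$. Therefore

$$Q(\pi'/\mu,\pi,P,P')=e\cdot X'-H^{-1}(X',X')=S(e,e)-H^{-1}(Se,Se).\tag{7}$$

If $X$ is differentiable at $y_0$, then $\Delta/\mu$ tends to the value of (7) at $y_0$ as $r\to0$. By (6),

$$|Se|^2\le2S(e,e).\tag{8}$$

In particular, $S\ge0$.

Now suppose that $X$ is differentiable at almost every point of the segment, and let $\sigma$ be the mean of $S(e,e)$ on it. The quantities $H,\pi,P,\gamma,\gamma'$ vary by $O(r)$. By (8), each of $X'$, $\pi'/\mu$ and $P'=(X',\pi\cdot X')$ has variance $O(\sigma+r^2)$. Since $\gamma'$ and $P'$ have the same mean, we also get

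$$|\gamma-P|\le Cr(\sqrt\sigma+r)\le C(\sigma+r^2).$$

All arguments of $Q$ are uniformly bounded. Applying (4) to both $Q(\pi'/\mu,\pi,\gamma,\gamma')$ and $Q(\pi'/\mu,\pi,P,P')$, and using (7), we obtain

$$\Delta/\mu\le C(\sigma+r^2).$$

If $\sigma\le1/6$, then $e\cdot(X(r)-X(0))\ge r/2$, and (6) yields

$$\sigma\ge c\vartheta r^{p-2}-Cr^2.\tag{9}$$

If $\sigma>1/6$, then (9) holds trivially for $c\le1/6$.

*Step 3: mollification.* Fix a smooth even probability density $\phi$, supported in $\{|y|\le3\}$ and positive on $\{|y|\le2\}$. For small $r$, put $\phi_r=r^{-m}\phi(\cdot/r)$ and $\tilde w:=w*\phi_r$. Then $0\le\tilde w-w\le Cr^2$. Define $\tilde J$ by the last expression in (5), with $\tilde w,D\tilde w$ in place of $w,X$.

Consider a point $y$ with $|D\tilde w(y)|\le3$. Then $|X|<4$ within distance $3r$ of $y$. By (4), at this point

$$\tilde J=J*\phi_r+O(r^2),\qquad H(J)*\phi_r=H(\tilde J)+O(r^2).$$

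Since $S\ge0$, the number $(S*\phi_r)(e,e)$ is at least a constant times the mean of $S(e,e)$ over the cylinder centered at $y$ with axis $e$, radius $r$ and length $r$. Fubini's theorem and (9) give

$$H(\tilde J)-D^2\tilde w\ge(c\vartheta r^{p-2}-Cr^2)I.\tag{10}$$

Add $\tau|y|^2/2$ to $\tilde w$, with $\tau>0$, so that its Legendre transform $\tilde w^*$ becomes smooth. Since $w(y)\ge4|y|-C_R$, the points at which the new gradient has norm at most $2$ stay in a bounded set as $\tau\to0$. For small $\tau$, (10) thus remains valid at these points, with a larger $C$.

Put $v:=\mu(\tilde w^*-|x|^2/2)$ for $|x|\le2$. For small $\tau$ we have $|v-u|\le C\mu r^2$ and $|Dv|\le L+1$. At $x=D\tilde w(y)$ we have $(x,v,Dv)=\tilde J(y)$, and hence

$$W[v]=\mu\big((D^2\tilde w)^{-1}-H(\tilde J)^{-1}\big).$$

Finally, choose $r$ by $r^{4-p}=\varepsilon'\vartheta$, with $\varepsilon'$ small. This is where $p<4$ is used. The right-hand side of (10) is then at least $(cr^2/\varepsilon')I$, so that

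$$W[v]\ge\lambda I,\qquad\lambda:=c\mu r^2/\varepsilon',\qquad|v-u|\le C\varepsilon'\lambda.$$

The number $\mu r^2$ is a constant multiple of $R^{p-1}$ if $p\le3$, and of $R^{2/(4-p)}$ if $p\ge3$. In both cases the exponent is $q-1$. $\square$

**4.2. Extension of convex sets and of quasiconvex functions.** We now glue the approximations over dyadic annuli. The resulting convex set plays the role of a supporting half-space.

**Proposition 4.2.** *The body $A$ is $\eta$-enlargeable with $\eta(t)=ct^q$ for some $c>0$.*

*Proof.* Choose $\beta_0>0$ and a smooth function $\beta$ on $\{|x|\le2\}$ with $\|D^2\beta\|\le1/2$ such that:

- $\beta(0)=-\beta_0$, and $\beta\ge\beta_0$ for $|x|\ge1/2$;
- $\beta=\beta_0$ for $|x|=1$;
- $\beta=2^{q+2}\beta_0$ for $|x|\in\{1/2,2\}$.

Apply Lemma 4.1 with $\varepsilon=\beta_0/2$. After decreasing $R_0$, we have

$$W[v-\lambda\beta]\ge(\lambda/2-CR^2\lambda)I>0.$$

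Fix $z\in\partial A$ and return to the undilated normal coordinates, still writing $u$ for the function describing $\partial A$. Let $R_k=2^{-k}R_0$ and $h_k=\lambda_0R_k^q$. Let $b_k$ be the function $v-\lambda\beta$ at scale $R_k$, expressed in these coordinates. Then

$$|u(x)-b_k(x)-h_k\beta(x/R_k)|\le\beta_0h_k/2.\tag{11}$$

Fix a large integer $l$. For $k<l$ restrict $b_k$ to the annulus $R_k/2\le|x|\le2R_k$, and keep $b_l$ on the ball $|x|\le2R_l$. For $|x|\le R_0$, let $b(x)$ be the maximum of those $b_k(x)$, $0\le k\le l$, that are defined. By (11), on a boundary sphere of the domain of $b_k$ within this ball, the neighboring function $b_{k\pm1}$ is strictly larger than $b_k$. So $b$ is continuous, and the maximum is attained only at interior points of the domains. Moreover,

$$b(0)>0,\qquad b\le CR_l\ \text{ for }|x|\le R_l,\qquad u-b\ge c|x|^q\ \text{ for }R_l\le|x|\le R_0.$$

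Let $Z=\{|x|<R_0,\ |\xi|<2LR_0\}$ and $T=\{(x,\xi)\in\overline Z:\xi\le b(x)\}$. Then $T$ is compact and contains $z$. Since $u$ is $L$-Lipschitz,

$$d(y,A)\ge c\,d(y,z)^q\qquad\text{for }y\in T\text{ with }d(y,z)\ge CR_l.\tag{12}$$

Hence there is an open convex neighborhood $V$ of $A$, independent of $z$ and of large $l$, that misses $T\cap\partial Z$. For large $l$ we have $o\notin T$. Let $O$ be the component of $V\setminus T$ containing $o$.

We claim that $O$ is convex. The set of pairs in $O\times O$ whose segment lies in $O$ is nonempty and open, so it suffices to show that it is closed. A limit segment lies in $V\cap\overline O$. If it is not contained in $O$, it meets $T$ at one of its interior points, and this point belongs to $Z$. Near that point the segment lies in $\{\xi\ge b(x)\}$. For an index $k$ attaining the maximum there, $\rho=b_k(x)-\xi$ has a local maximum equal to $0$. Then $x'\ne0$, and (3) gives $\rho''>0$. This contradiction proves the claim.

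Let $y\in A$. The point of $[y,o]$ at distance $s$ from $y$ has $t_A\ge cs$. Therefore $[y,o]$ stays at distance at least $c\,d(y,z)$ from $z$. By (12), there are constants $c',C'$ such that, if $d(y,z)\ge C'R_l$, both $[y,o]$ and $U(y;c'd(y,z)^q)$ lie in $V\setminus T$. These balls thus lie in the convex set $O$, which misses $z$. Letting $l\to\infty$ completes the proof, since the convex hull of an increasing union is the union of the convex hulls. $\square$

Propositions 3.2 and 4.2 give the main result of this section.

**Theorem 4.3.** *Let $M$ be as in Subsection 2.1, let $A\subset M$ be a compact convex body of power type $p\in[2,4)$, and let $q$ be given by (1). Every continuous quasiconvex function $f$ on $A$ has a uniformly continuous quasiconvex extension $F\colon M\to f(A)$.*

*If $\omega$ is a concave invertible modulus of continuity of $f$, then $F$ can be chosen with modulus $\omega(Ct^{1/q})$, where $C$ depends only on $M$, $A$ and $p$. In particular, an $a$-Hölder quasiconvex function, $0<a\le1$, has an $(a/q)$-Hölder quasiconvex extension.*

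## 5. Non-extendability in non-constant curvature

**Convention.** *Up to the end of the proof of Theorem 5.3, $n\ge3$ and the sectional curvature of $M$ is not constant.*

There are a point $o$ and an orthonormal frame at $o$ for which the curvature tensor satisfies

$$\langle\operatorname{Rm}(e_2,e_1)e_1,e_n\rangle\ne0.\tag{13}$$

Indeed, otherwise every operator $\operatorname{Rm}(\cdot,e)e$ would be scalar on $e^\perp$. The sectional curvature would then depend only on the point, and would be constant by Schur's theorem.

**5.1. A degenerate equation.** Let $E=\operatorname{diag}(0,1,\dots,1)$, and let $\mathbb T^m=(\mathbb R/8\mathbb Z)^m$, with coordinates in $[-4,4)$.

**Lemma 5.1.** *For each sufficiently small $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ with the following property. Let $N(x,s,\pi)$ be a smooth function on $\mathbb T^m\times\{|s|\le1,\ |\pi|\le1\}$ with values in the symmetric matrices and $\|N\|_{C^6}\le\delta$. Then there is $\varphi\in C^4(\mathbb T^m)$ with $\|\varphi\|_{C^4}\le\varepsilon$ such that*

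$$E+D^2\varphi+N(x,\varphi,D\varphi)$$

*is positive semidefinite of rank $m-1$ wherever $|x_1|\le2$.*

*Proof.* For symmetric $Y$ near $E$, let $\Phi(Y):=\min\{Y(v,v):v_1=1\}$. Both $\Phi$ and the minimizer $v=v(Y)$ are smooth, and $\Phi'(Y)Y_1=Y_1(v,v)$. Differentiating once more gives

$$|\Phi''(Y)(Y_1,Y_2)|\le C|Y_1|\,|Y_2v|.\tag{14}$$

Choose a smooth periodic function $\psi(x_1)>0$ with $\psi''<0$ on $[-3,3]$. Then choose a smooth periodic $\chi(x_1)\ge0$ that vanishes on $[-2,2]$ and is so large outside $[-3,3]$ that $\psi''-\chi\psi\le-3c_0\psi$ for some $c_0>0$. For small $\tau>0$ and $t\in[0,1]$, consider the elliptic equation

$$\Phi(Y)+\tau\Delta\varphi-\chi\varphi=0,\qquad Y=E+D^2\varphi+tN(x,\varphi,D\varphi).\tag{15}$$

We claim that there are $\varepsilon_0,C$, independent of $\tau$ and $t$, such that for $\delta\le\varepsilon_0$ every smooth solution satisfies

$$\|\varphi\|_{C^5}\le\varepsilon_0\quad\Longrightarrow\quad\|\varphi\|_{C^5}\le C\delta.\tag{16}$$

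Let

$$\mathcal L:=\sum_{i,j}v_iv_j\partial_{ij}+\tau\Delta+t\sum_kN_{\pi_k}(v,v)\partial_k,$$

and write $\varphi_\alpha=\partial^\alpha\varphi$. For $|\alpha|\le5$, equation (15) gives

$$|(\mathcal L-\chi)\varphi_\alpha|\le C\delta+C\sum_{|\beta|<|\alpha|}|\varphi_\beta|+C\varepsilon_0\sum_{|\beta|\le5}\big(|\varphi_\beta|+|v\cdot D\varphi_\beta|\big).$$

For $\alpha=0$ this follows from $\Phi(Y)=Y(v,v)$ and $E(v,v)\le C(|D^2\varphi|+\delta)^2$. For $\alpha\ne0$, differentiate (15). Derivatives of $\chi$ produce the first sum. The terms with higher derivatives of $\Phi$ contain at least two factors $\partial^\beta Y=D^2\varphi_\beta+O(\delta)$, $1\le|\beta|\le4$. Among them, sixth derivatives of $\varphi$ occur only in $\Phi''(\partial_iY,\partial^\beta Y)$ with $|\beta|=4$, and these terms are controlled by (14).

For $0<\theta<1$, put

$$Z=\sum_{|\alpha|\le5}\theta^{2|\alpha|}\varphi_\alpha^2,\qquad Z_1=\sum_{|\alpha|\le5}\theta^{2|\alpha|}(v\cdot D\varphi_\alpha)^2.$$

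Then

$$(\mathcal L-2\chi)Z\ge2Z_1-C\theta Z-C_\theta\varepsilon_0(Z+Z_1)-C_\theta\delta\sqrt Z.$$

Choosing first $\theta$ and then $\varepsilon_0$ small, we make the right-hand side at least $-c_0Z-C\delta\sqrt Z$. Since $v_1=1$, for small $\tau,\varepsilon_0$ we also have

$$(\mathcal L-\chi)\psi\le-2c_0\psi.\tag{17}$$

At a maximum point of $Z/\psi$, this gives $(\mathcal L-2\chi)Z\le-2c_0Z$. Hence $Z\le C\delta^2$, which proves (16).

Take $\delta$ so small that $C\delta<\min\{\varepsilon,\varepsilon_0/2\}$, and fix $\tau$. The linearization of (15) is $\mathcal L-\chi+tN_s(v,v)$. For small $\delta$, (17) and the maximum principle show that it is injective. Having index zero, it is an isomorphism from $C^{5,1/2}$ onto $C^{3,1/2}$.

Consider the set of $t$ for which (15) has a smooth solution with $\|\varphi\|_{C^5}\le\varepsilon_0$. It contains $0$, with $\varphi=0$. It is open by (16), the implicit function theorem and elliptic regularity. It is closed by the Arzelà–Ascoli theorem and elliptic regularity. So it contains $1$.

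Now let $\tau\to0$. A subsequence of the solutions converges in $C^4$, and the limit satisfies $\Phi(Y)=0$ for $|x_1|\le2$. Since $Y$ is positive definite on $e_1^\perp$, the lemma follows. $\square$

**5.2. A degenerate convex hypersurface without segments.** Fix $p\in[2,4]$ and $\lambda_0>0$. Put $\lambda:=\lambda_0R^{q-1}$ if $p<4$, and $\lambda:=0$ if $p=4$.

**Lemma 5.2.** *For all small $R$, and all frames sufficiently close in the frame bundle to the one in (13), there is a $C^4$ function $u$ on $\{|x|\le2\}$ with the following properties in $R$-coordinates. The constants do not depend on $R$ or on the frame.*

*(a) $|u|+|Du|\le CR^2+8\lambda$.*

*(b) Let $\gamma=(x,\xi)$ be a geodesic in $\{|x|\le2,\ |\xi|\le1\}$, defined on $[0,T]$, with $|\gamma'(0)|=1$. Put $\rho=u(x)-\xi$. If $\rho(0)=0$ and $\rho(T)\le0$, then $-T\rho'(0)\ge cR^{p-1}T^p$.*

*(c) Let $0<\tau\le1/8$ and $\tau\ge10\lambda$. Suppose that an open convex set $D$ contains the points $(x,u(x)+s)$ for*

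$$|x|\le1,\ \ 0<s\le4\tau,\qquad\text{and for}\qquad|x|=1,\ \ x_1\le-\tfrac14,\ \ |s|\le4\tau.$$

*Then $(0,u(0))\in D$.*

*Proof.* Let $\mu=\Lambda R^2\le1$. For $u_0=\mu(\frac12E(x,x)+\varphi)$ we have

$$Y:=W[u_0]/\mu=E+D^2\varphi+\Lambda^{-1}G(x,u_0,Du_0).$$

Multiply the last term by a cutoff function that equals $1$ for $|x|\le2$ and vanishes for $|x|\ge3$. As a function of $(x,\varphi,D\varphi)$, the product has $C^6$ norm at most $C/\Lambda$. Fix a small $\varepsilon$, and then $\Lambda$ so large that Lemma 5.1 applies.

On $\{|x|\le2\}$, the kernel of $Y$ is now spanned by a vector field $v$ that is bounded in $C^2$ and satisfies $v_1=1$ and $|v-e_1|\le C\varepsilon$. Moreover,

$$Y(y,y)\ge\tfrac12|y-y_1v|^2\qquad(y\in\mathbb R^m).\tag{18}$$

We show that the integral curves of $v$ bend. Differentiating $Yv=0$ gives $(\partial_2Y)(v,v)=0$ and $(\partial_vY)(v,e_2)=-Y(\partial_vv,e_2)$. In the difference of these two expressions, the third derivatives of $\varphi$ cancel. Hence

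$$Y(\partial_vv,e_2)=\Lambda^{-1}\big(\partial_2\Gamma^n_{11}(0)-\partial_1\Gamma^n_{12}(0)+O(\varepsilon+\mu+R)\big).$$

The difference of derivatives of $\Gamma$ is the curvature component in (13), for the frame in use. So for small fixed $\varepsilon$ and all small $R$,

$$|\partial_vv|\ge c>0.\tag{19}$$

Put $u:=u_0+\lambda|x|^2$. Then (a) holds, and for small $R$

$$\mu Y+\lambda I\le W[u]\le\mu Y+3\lambda I.\tag{20}$$

(b) Since $\gamma''=O(R^2)$, we have $T\le5$. Variation of constants in (3) gives

$$\rho(T)=k(0)\,T\rho'(0)+\int_0^Tk(s)(T-s)\,W[u](x',x')\,ds,\qquad k=1+O(R^2).$$

Thus

$$-T\rho'(0)\ge\tfrac12\int_0^T(T-s)\,W[u](x',x')\,ds\ge0.$$

If $\rho'(0)\le-1/2$, the assertion is trivial. Otherwise, (a) shows that $|x'|\ge1/2$ on $[0,T]$.

Put $\zeta=x'-x_1'v(x)$. Then $\zeta''$ is bounded, and

$$\zeta'=-(x_1')^2\,\partial_vv+O(|\zeta|+R^2).$$

When $|\zeta|$ is small we have $|x_1'|\ge1/4$, so (19) gives $|\zeta(0)|+|\zeta'(0)|\ge c$. By Taylor's formula, $\int_0^{T'}|\zeta|^2\ge c(T')^3$ for all $T'\le T$ below a fixed constant. Hence $\int_0^T(T-s)|\zeta|^2\,ds\ge cT^4$. By (18) and (20),

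$$-T\rho'(0)\ge c(\lambda T^2+R^2T^4).$$

For $p\le3$ the first term suffices, and for $p=4$ the second one does. For $3<p<4$, the sum is at least

$$(\lambda T^2)^{(4-p)/2}(R^2T^4)^{(p-2)/2}=cR^{p-1}T^p.$$

(c) On the unit ball let $\beta(x)=\frac1{10}-x_1+\frac32x_1^2-|x|^2$. Then $|\beta|<2$, and $\beta<0$ when $|x|=1$ and $x_1\ge-1/4$. Also $D^2\beta(v,v)=3-2|v|^2\ge3/4$, as $\varepsilon$ is small.

Consider the graphs of $u_s=u-\tau\beta+s$ over the unit ball. The graph of $u_{2\tau}$ lies in $D$. For $0<s\le2\tau$, the part of the graph of $u_s$ over the unit sphere lies in $D$.

Suppose that $(0,u(0))\notin D$. Then there is a largest $s\in[\tau/10,2\tau)$ for which the graph of $u_s$ has a point outside $D$. This point lies over the open unit ball. By (20),

$$W[u_s](v,v)\le4\lambda-\tfrac34\tau+CR^2\tau<0.$$

Take the geodesic through this point that is tangent to the graph and has $x'=v$. By (3), it lies strictly above the graph on both sides of the point. By maximality of $s$, these nearby points belong to $D$. This contradicts the convexity of $D$. $\square$

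**5.3. Non-extendable quasiconvex functions.** We insert a sequence of these hypersurfaces into the boundary of a ball.

**Theorem 5.3.** *Let $M$ be as in Subsection 2.1, with $n\ge3$ and non-constant sectional curvature. For every $p\in[2,4]$ there are a compact convex body $A\subset M$ of power type $p$ and a Lipschitz quasiconvex function $f\colon A\to\mathbb R$ such that, for every open convex set $V\supset A$:*

*(a) if $p<4$, no quasiconvex extension of $f$ to $V$ is Hölder with an exponent larger than $1/q(p)$;*

*(b) if $p=4$, no quasiconvex extension of $f$ to $V$ is upper semicontinuous.*

*Proof. Step 1: the body.* Let $o$ and the frame be as in (13), and put $h=d(\cdot,o)^2$. Let $\kappa$ be given by Lemma 2.2 for a compact convex neighborhood $K$ of $o$. Choose a closed geodesic ball $B\subset K$ with $o\in\partial B$ and inner normal $e_n$ at $o$. Take it so small that $\nabla^2h(e,e)>\kappa h$ for unit vectors $e$ over $B$, and that the principal curvatures of $\partial B$ lie in $[1.8k,\,2.2k]$ for some $k>0$. Set $\lambda_0=k/64$.

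Let $R_j=10^{-j}R_0$, $j\ge0$, with $R_0$ small. Fix a smooth unit speed curve in $\partial B$ issuing from $o$ in the direction $e_1$. Follow it for length $4R_j$, and then follow the inner normal geodesic for length $2kR_j^2$. At the resulting point take a frame whose last vector is the velocity of this normal geodesic. Choose these frames to converge to the given one as $R_j\to0$.

In the corresponding $R_j$-coordinates, $o$ has coordinates $(-4,0,\dots,0)+o(1)$. So the cylinders $Z_j=\{|x|\le2,\ |\xi|\le1\}$ are disjoint, and

$$Z_j\subset U(o;R_i)\qquad\text{for }i<j.\tag{21}$$

In $Z_j$ the ball $B$ is the epigraph of a function $g_j$ with

$$g_j(0)=-2kR_j,\qquad Dg_j(0)=0,\qquad1.5kR_jI\le D^2g_j\le2.5kR_jI.$$

Let $u_j$ be given by Lemma 5.2. Since $|u_j|\le kR_j/4$, we have $g_j<u_j$ for $|x|\le1$, and $g_j>u_j$ for $|x|\ge1.8$. Define $A$ by removing from $B$ all the relatively open caps $\{(x,\xi)\in Z_j:g_j\le\xi<u_j\}$. The set $A$ is compact and has nonempty interior.

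Suppose that a segment with endpoints in $A$ meets a cap. A maximal subsegment in that cap has both endpoints on the graph of $u_j$, and $\rho=u_j(x)-\xi>0$ between them. But Lemma 5.2(b) gives $\rho'(0)<0$. Hence $A$ is convex.

*Step 2: the power type.* We verify the condition of Lemma 2.1(b). By (M2), the outer unit conormal $\nu'$ of $B$ at $z'\in\partial B$ satisfies

$$\ell_{\nu'}\le-c\,d(\cdot,z')^2\qquad\text{on }B.\tag{22}$$

This settles the points of $\partial A\cap\partial B$.

Any other $z\in\partial A$ lies on the graph of some $u_j$, over $|x|<1.8$. Let $\nu$ be the outer unit conormal there, and let $y\in A$. Lemma 5.2(b) gives

$$\ell_\nu(y)\le-c\,d(y,z)^p\tag{23}$$

when $d(y,z)\le R_j/10$. Since $\ell_\nu$ is linear along $[z,y]$, the same holds for $d(y,z)\le C_1R_j$, for any fixed $C_1$, with $c$ depending on $C_1$.

Let $z'\in\partial B$ be the point vertically below $z$. Then $d(z,z')=O(R_j^2)$, and the two conormals differ by $O(R_j)$. Hence

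$$|\ell_\nu(y)-\ell_{\nu'}(y)|\le C\big(R_j^2+R_j\,d(y,z)\big).$$

For large $C_1$, (22) now gives (23) when $d(y,z)\ge C_1R_j$ as well. So $A$ has power type $p$.

*Step 3: the function.* Let $z_j$ be the point $(0,u_j(0))$, so that $h(z_j)=(16+o(1))R_j^2$. On $A$ define

$$\psi_j:=\frac{h-h(z_j)}{R_j^2},\qquad a_j:=\frac{\sqrt{\psi_j^2+4t_A/R_j}-\psi_j}{2},\qquad f_j:=R_j\max\{100-a_j^2,\,0\}.$$

For $0<a\le10$ we have $[a_j\ge a]=[t_A\ge\chi]$, where $\chi=R_j(a\psi_j+a^2)$. On unit vectors,

$$\nabla^2\chi=\frac a{R_j}\nabla^2h>\frac a{R_j}\kappa h\ge\kappa\chi.$$

By Lemma 2.2(a), $f_j$ is quasiconvex.

Almost everywhere in $\operatorname{int}A$ we have

$$(2a_j+\psi_j)\,da_j=dt_A/R_j-a_j\,d\psi_j.$$

Here $2a_j+\psi_j\ge\max\{a_j,|\psi_j|\}$ and $|d\psi_j|\le C(1+|\psi_j|)/R_j$. So $R_j|d(a_j^2)|\le C$ where $a_j\le10$, and the functions $f_j$ have a common Lipschitz constant. Therefore $f:=\sup_jf_j$ is Lipschitz and quasiconvex.

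On $Z_j$ we have $\psi_j=8x_1+|x|^2+\xi^2+o(1)$. Consider

$$\Sigma_j:=\{|x|\le1,\ u_j\le\xi\le u_j+\tfrac12\}\subset A.$$

On $\Sigma_j$ we have $\psi_j\ge-8$ and $t_A\le R_j$, so $a_j<9$ and $f_j\ge19R_j$. For $i>j$ we have $f_i\le10R_j$. For $i<j$, (21) gives $a_i\ge-\psi_i>10$ on $\Sigma_j$, so $f_i=0$ there. Thus $f=f_j$ on $\Sigma_j$. In particular:

- $f(z_j)=100R_j$;
- $f<100R_j$ at the points of $\Sigma_j$ strictly above the graph of $u_j$;
- $f\le100R_j-R_j/4$ on the compact set $S_j:=\{(x,u_j(x)):|x|=1,\ x_1\le-1/4\}$, because $\psi_j\le-1/2$ there.

*Step 4: the obstruction.* Let $F$ be an upper semicontinuous quasiconvex extension of $f$ to $V$. The set $D_j=[F<100R_j]$ is open and convex, and $z_j\notin D_j$. It contains $S_j$, as well as the part of $\Sigma_j$ strictly above the graph.

If $p=4$, then $\lambda=0$. Lemma 5.2(c) applies with all sufficiently small $\tau$ and gives $z_j\in D_j$, a contradiction. This proves (b).

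Let $p<4$, and suppose that $F$ is $\theta$-Hölder with $q\theta>1$. Take $\tau=10\lambda_0R_j^{q-1}$. A vertical displacement by at most $4\tau$ has Riemannian length at most $CR_j^q$. For large $j$, the points obtained from $S_j$ by such displacements lie in $V$ and satisfy

$$F\le100R_j-R_j/4+CR_j^{q\theta}<100R_j.$$

Again Lemma 5.2(c) gives $z_j\in D_j$. This contradiction proves (a). $\square$

Combining the positive and negative results, we obtain the announced characterization.

**Corollary 5.4.** *Let $M$ be a Hadamard manifold, or a sufficiently small ball in a smooth Riemannian manifold, with $\dim M\ge2$. The following assertions are equivalent.*

*(i) $\dim M=2$, or $M$ has constant sectional curvature.*

*(ii) Every continuous quasiconvex function on a compact uniformly convex body in $M$ has a uniformly continuous quasiconvex extension to $M$.*

*(iii) Every Lipschitz quasiconvex function on a compact convex body of power type $4$ has an upper semicontinuous quasiconvex extension to some open convex neighborhood of the body.*

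*(iv) For some (equivalently, every) $p>3$, every Lipschitz quasiconvex function on a compact convex body of power type $p$ has a $(1/p)$-Hölder quasiconvex extension to $M$.*

*Proof.* By Propositions 3.2 and 3.3, (i) implies the other assertions. Suppose that (i) fails. Theorem 5.3(b) excludes (ii) and (iii). It also excludes (iv) for $p\ge4$, since a body of power type $4$ has every larger power type. For $3<p<4$ we have $1/p>1/q(p)$, so Theorem 5.3(a) applies. $\square$
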